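# The Prefix-Independent Payoffs That Monotone, Contractive Q-Learning Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn et al. showed that minimax Q-learning solves stochastic parity games in the limit of a family of reachability games. We determine which long-run objectives admit a scheme of this kind. We consider finite turn-based stochastic games and bounded, Borel, prefix-independent payoffs over finitely many colors for which both players have positional optimal strategies. The learner keeps one number per state-action pair. Its update target may be any monotone contraction of the current estimate and the successor's estimate, chosen according to the observed color.

We prove that some sequence of such rules eventually yields optimal strategies in every game with rational probabilities if, and only if, the payoff is *consistent*. For a winning condition, consistency means that the winning and the losing irreducible rational Markov chains are each closed under finite-state interleaving. For a consistent payoff, one sequence of rules learns both strategies and values in all rational games and, on every game graph, for almost all real probabilities.

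It follows that every positional payoff determined by color frequencies can be learned, including one that no assignment of rewards and discount factors to colors captures. We also give a positional winning condition that no sequence of rules learns. The results are asymptotic and come without convergence rates.

**Keywords and phrases** Reinforcement learning, stochastic games, positional determinacy, perceptron cycling theorem

## 1 Introduction

Model-free reinforcement learning computes strategies from sampled transitions without estimating the transition probabilities. Its basic algorithm, Q-learning, is designed for discounted rewards and for games that stop. Many specifications instead concern the long run and are unaffected by any finite part of a play. Such a specification has to be turned into an update rule before it can be learned, and the translation may not consult the model.

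Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [13] gave such a translation for stochastic parity games. With $k$ priorities, a step of priority $c$ ends the play with probability $\varepsilon^{k-c}$, and the parity of $c$ names the winner. For small $\varepsilon$, the optimal strategies of the stopping game are optimal in the parity game. Bozkurt et al. [6] gave a version with state-dependent discounts, and Berthon, Katoen, and Zhou [3] gave explicit stopping probabilities that suffice. Priority mean-payoff games are also limits of discounted games [11]. A limit is unavoidable, since no fixed discounted reward preserves optimality even for reachability [2].

These translations treat one objective at a time. General results on the expressiveness of rewards concern discounted or finite-horizon criteria [1, 5, 16], or payoffs that are continuous in the play [14]. We ask which long-run objectives Q-learning can learn at all. Its greedy strategies are positional, so we consider payoffs for which positional strategies are optimal. We retain two properties of the usual update, monotonicity and contraction, and otherwise leave the rule free. This class includes the reductions above and the nonlinear updates of risk-sensitive learning [17, 18].

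Our main result (Theorem 8) is a necessary and sufficient condition, for prefix-independent payoffs and games with rational probabilities. Suppose a finite-state scheduler runs several Markov chains, advancing one of them at each step. A positional winning condition can be learned exactly when such a scheduler can neither lose by interleaving winning chains nor win by interleaving losing ones. A similar condition characterizes real-valued payoffs. Whenever optimal strategies can be learned, values can be learned as well, and the same rules work for almost all real probabilities. We know of no earlier characterization of this kind.

The condition is related to the submixing property, which is sufficient for positionality [10], and to Zielonka's use of multi-armed bandits [21]. The rules we construct define values implicitly, as in Dekel's betweenness theory [8]. The main step shows that if no rule fits a finite set of chains, then chains of high payoff and chains of low payoff can be scheduled to emit the same colors. The perceptron cycling theorem [4] keeps this schedule finite-state. That theorem plays a comparable role in herding [9].

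Section 3 proves the characterization. Section 4 treats real probabilities, and Section 5 gives applications and a counterexample.

## 2 Preliminaries

### 2.1 Games and Payoffs

Fix a finite set $C$ of *colors*. An *arena* $\mathcal G$ has finitely many states, each owned by player Max or player Min. Each state $s$ has a finite nonempty set of actions. An action $a$ at $s$ has a color $\mathrm{col}(s,a)\in C$ and a successor distribution $p(\cdot\mid s,a)$. The arena is *rational* if all its probabilities are rational. Strategies may use history and randomization. A *positional* strategy fixes one action per state.

An arena is a *Markov decision process* (MDP) if at most one player has choices, and a *chain* if neither has. For chains we write $\mathrm{col}(s)$ and $p(\cdot\mid s)$. A *transition* of a chain is a pair $(s,s')$ with $p(s'\mid s)>0$. Positional strategies $\mu$ of Min and $\nu$ of Max induce a chain $\mathcal G_{\mu,\nu}$. The bottom strongly connected components (BSCCs) of a chain are irreducible chains.

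A *payoff* is a bounded Borel function $f:C^\omega\to\mathbb R$ that is prefix-independent: $f(cw)=f(w)$ for all $c$ and $w$. It is a *winning condition* if its values lie in $\{0,1\}$. Max maximizes, and Min minimizes, the expectation $\mathcal F_{\mu,\nu}(s)$ of $f$ on the colors of the play from $s$.

By Lévy's zero-one law, $f$ is almost surely equal to a constant $F(M)$ on an irreducible chain $M$, whatever the initial state. For a winning condition we call $M$ *winning* if $F(M)=1$ and *losing* otherwise. In an arbitrary chain, the expected payoff is the expectation of $F$ on the BSCC reached.

A payoff is *positional* if in every MDP the player who has choices, whether Max or Min, has a positional strategy that is optimal from all states. In that case every arena has a value $\mathrm{Val}$, and both players have positional optimal strategies [12].

### 2.2 Update Rules

**Definition 1 (Rule).** A *rule* $U$ consists of functions $U_c:\mathbb R^2\to\mathbb R$, for $c\in C$, that are nondecreasing in both arguments and satisfy, for some $\gamma<1$,
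$$|U_c(x,y)-U_c(x',y')|\le\gamma\max\{|x-x'|,|y-y'|\}.$$

For a table $Q$, let $V(s)$ be $\max_aQ(s,a)$ at states of Max and $\min_aQ(s,a)$ at states of Min. On observing a step $(s,a,s')$ of color $c$, Q-learning with rule $U$ and step size $\alpha\in[0,1]$ performs
$$Q(s,a)\leftarrow(1-\alpha)\,Q(s,a)+\alpha\,U_c\big(Q(s,a),V(s')\big).$$
Discounted rewards correspond to $U_c(x,y)=r_c+\gamma y$. The reduction of [13], averaged over its stopping decision, corresponds to
$$U_c(x,y)=(1-\varepsilon^{k-c})\,y+\varepsilon^{k-c}\,(c\bmod 2).$$

We write $h_c(x,y)=U_c(x,y)-x$. This function is decreasing in $x$. Monotonicity and contraction also give
$$x>x'\ \text{ and }\ d\le d'\quad\Longrightarrow\quad h_c(x,x+d)<h_c(x',x'+d').\tag{1}$$

The map that sends $Q$ to the table of expected targets is a monotone contraction in the maximum norm. Its unique fixed point is the solution of
$$\sum_{s'}p(s'\mid s,a)\,h_{\mathrm{col}(s,a)}\big(Q(s,a),V(s')\big)=0\quad\text{for all }s,a.\tag{2}$$
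Q-learning converges to it almost surely if, for every pair $(s,a)$, the step sizes have infinite sum and bounded sum of squares [20]. We write $V^{\mathcal G}$ for the state values of the fixed point. A positional strategy is *greedy* if it only chooses actions with $Q(s,a)=V^{\mathcal G}(s)$ at the fixed point.

**Proposition 2.** *Fix a rule.*

1. *Let $M$ be a chain and $x$ a real function on its states. If $\sum_{s'}p(s'\mid s)\,h_{\mathrm{col}(s)}(x(s),x(s'))\ge0$ for all $s$, then $x\le V^M$. The same holds with both inequalities reversed.*
2. *If $\mu_*,\nu_*$ are greedy in $\mathcal G$ and $\mu,\nu$ are positional, then $V^{\mathcal G_{\mu_*,\nu}}\le V^{\mathcal G}\le V^{\mathcal G_{\mu,\nu_*}}$.*

**Proof.** In the first claim, the iterates of the monotone contraction, started at $x$, increase to $V^M$. The reversed case is symmetric.

For the second claim, the action $a$ chosen at $s$ by $(\mu_*,\nu)$ satisfies $Q(s,a)\le V^{\mathcal G}(s)$. Replacing $Q(s,a)$ by $V^{\mathcal G}(s)$ in (2) makes the sum nonpositive, and the first claim applies. The other inequality is symmetric. ◀

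**Definition 3 (Learnability).** A sequence of rules $U^1,U^2,\dots$ *learns* $f$ on $\mathcal G$ if, for all sufficiently large $n$, every strategy that is greedy for $U^n$ is optimal in $\mathcal G$. It learns $f$ *with values* if, in addition, the fixed points satisfy $V_n^{\mathcal G}\to\mathrm{Val}$. The payoff is *Q-learnable* if one sequence learns it on every rational arena.

The sequence depends on $f$ only. The index from which it succeeds may depend on the arena, like the threshold for $\varepsilon$ in [13].

## 3 From Consistent Payoffs to Update Rules

Throughout Sections 3 and 4, $f$ is a positional payoff.

### 3.1 Learnability Theorem

**Definition 4 (Interleaving).** Let $M,K_1,\dots,K_m$ be irreducible rational chains. A *decomposition* of $M$ into $K_1,\dots,K_m$ assigns to each state $z$ of $M$ a state $z_i$ of each $K_i$. It also assigns to each transition $(z,z')$ of $M$ an index $i$, its *mover*. We require the following.

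- If $i$ is the mover of $(z,z')$, then $\mathrm{col}(z)=\mathrm{col}(z_i)$, and $z'_j=z_j$ for all $j\ne i$.
- Given the current state $z$ and that the next mover is $i$, the state $z'_i$ has distribution $p_{K_i}(\cdot\mid z_i)$.

We then call $M$ an *interleaving* of $K_1,\dots,K_m$.

A chain may occur several times among the components. Components that never move can be omitted. Every chain $M$ as above has the trivial decomposition into itself.

**Definition 5 (Consistency).** A *conflict* is an irreducible rational chain with two decompositions, into chains $K_i$ and into chains $L_j$, such that $F(K_i)>F(L_j)$ whenever $i$ and $j$ are the movers of the same transition. The payoff is *consistent* if it has no conflict.

An irreducible chain is *regular* if it is rational, or if $F$ is continuous at it among the chains with the same states, colors, and transitions. An arena is *regular* if all BSCCs of all chains $\mathcal G_{\mu,\nu}$ are regular. The following two lemmas are proved in Sections 3.2–3.4.

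**Lemma 6.** *If $f$ is Q-learnable, then it is consistent.*

**Lemma 7.** *If $f$ is consistent, then there is a sequence of rules such that, in every chain $M$ whose BSCCs are regular, $V_n^M$ converges to the expected payoff at every state.*

**Theorem 8.** *For a positional payoff $f$, the following are equivalent.*

1. *$f$ is Q-learnable.*
2. *$f$ is consistent.*
3. *One sequence of rules learns $f$ with values on every regular arena.*

**Proof.** Rational arenas are regular, so 3 implies 1. By Lemma 6, 1 implies 2.

Assume 2, take the rules of Lemma 7, and let $\mathcal G$ be regular. Suppose that $(\mu_*,\nu_*)$ is greedy for infinitely many $n$. Passing to the limit along these indices in Proposition 2 gives
$$\mathcal F_{\mu_*,\nu}\le\mathcal F_{\mu_*,\nu_*}\le\mathcal F_{\mu,\nu_*}$$
for all positional $\mu,\nu$. Fixing $\mu_*$ or $\nu_*$ leaves an MDP, in which some best response is positional. Hence $\mu_*$ and $\nu_*$ are optimal against all strategies.

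There are finitely many positional pairs. For large $n$, every greedy pair is therefore greedy infinitely often, and so is optimal. Finally, $V_n^{\mathcal G}=V_n^{\mathcal G_{\mu_*,\nu_*}}$ whenever $(\mu_*,\nu_*)$ is greedy for $U^n$. Lemma 7 then gives $V_n^{\mathcal G}\to\mathrm{Val}$. ◀

**Corollary 9.** *A positional winning condition is Q-learnable if, and only if, every interleaving of winning chains is winning and every interleaving of losing chains is losing.*

**Proof.** A conflict is an interleaving of winning chains and also of losing chains, so it violates one of the closure properties. Conversely, an interleaving that violates one of them forms a conflict together with its trivial decomposition. ◀

### 3.2 Conflicts Prevent Learning

**Proof of Lemma 6.** Let $(U^n)$ learn $f$ on all rational arenas. Let $s$ and $u$ be states of irreducible rational chains $K$ and $L$ with $F(K)>F(L)$. We first show that
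$$V_n^K(s)>V_n^L(u)\quad\text{for all large }n.\tag{3}$$
Add to the disjoint union of $K$ and $L$ a state of Max with two actions of the same color $c$, leading to $s$ and to $u$. The solution $x$ of $x=U^n_c(x,y)$ is nondecreasing in $y$. So if $V_n^K(s)\le V_n^L(u)$, the second action is greedy. It is not optimal, which proves (3).

Now let $M$ be a conflict. Fix $n$ such that (3) holds for all states of all components $K_i,L_j$ with $F(K_i)>F(L_j)$, and drop the index $n$. Write $z_i$ and $\hat z_j$ for the positions of the components in the two decompositions. Choose a state $z$ of $M$ that maximizes
$$\Phi(z)=\sum_iV^{K_i}(z_i)-\sum_jV^{L_j}(\hat z_j).$$

Draw a transition $(z,z')$, with movers $i$ and $j$, and put
$$x=V^{K_i}(z_i),\quad x+d=V^{K_i}(z'_i),\quad x'=V^{L_j}(\hat z_j),\quad x'+d'=V^{L_j}(\hat z'_j).$$
Then $x>x'$ by (3), and $d-d'=\Phi(z')-\Phi(z)\le0$. With $c=\mathrm{col}(z)$, inequality (1) gives
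$$h_c(x,x+d)<h_c(x',x'+d').$$
By (2) and Definition 4, the left side has expectation zero given $i$, and the right side has expectation zero given $j$. Taking expectations yields $0<0$. ◀

### 3.3 Separation

To cover real probabilities, we work with sets of chains. A *box* $B$ is a finite strongly connected graph with colored states, together with a finite nonempty set $D(s)$ of rational distributions for each state $s$. Each member of $D(s)$ has exactly the successors of $s$ as its support.

Choosing one member of every $D(s)$ gives an irreducible rational chain, called a *selection*. Let $F^-(B)$ and $F^+(B)$ be the least and the greatest payoff of a selection. A chain with the same colored graph lies *inside* $B$ if each $p(\cdot\mid s)$ is in the convex hull of $D(s)$.

Decompositions into boxes are defined as in Definition 4, with one change. Each transition is labeled by its mover $i$ and a distribution $p\in D(z_i)$, and $z'_i$ has distribution $p$ given $z$ and this label.

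**Lemma 10.** *If $f$ is consistent, then no irreducible rational chain has two decompositions, into boxes $K_i$ and into boxes $L_j$, with $F^-(K_i)>F^+(L_j)$ for the movers of every transition.*

**Proof.** Suppose $M$ has such decompositions. If every box has a single selection, then $M$ is a conflict. Otherwise some box, say $K_i$, has a state $s$ with $|D(s)|\ge2$. Split $D(s)$ into nonempty parts $D_1,D_2$, and let $K^1,K^2$ be the resulting boxes.

We replace $K_i$ by these two components. Extend the state of $M$ by an index $k\in\{1,2\}$. In state $(z,k)$, component $K^k$ is at $z_i$ and the other component waits at $s$. When $K_i$ moves from $s$, both are at $s$, and we first set $k$ to the index of the part that contains the distribution used. Every move of $K_i$ is made by $K^k$.

The other decomposition is inherited. A BSCC of the extended chain again satisfies the hypothesis, because selections of $K^1$ and $K^2$ are selections of $K_i$. The total number of selections is unchanged and the number of components has grown. After finitely many splits we therefore obtain a conflict. ◀

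We use the following result.

**Theorem 11 (Perceptron cycling theorem [4]).** *For every finite set $X\subset\mathbb R^m$ there is a number $R$ with the following property. If $g_0=0$ and $g_{t+1}=g_t+v_t$, where $v_t\in X$ and $\langle g_t,v_t\rangle\le0$ for all $t$, then $\|g_t\|\le R$ for all $t$.*

Fix finitely many boxes with disjoint state sets, and let $S$ be the union of these sets. A *move* is a pair $(s,p)$ with $s\in S$ and $p\in D(s)$. Fix $\beta>0$. For $s$ in box $B$, put
$$t^-(s)=F^-(B)-\beta,\qquad t^+(s)=F^+(B)+\beta.$$

**Lemma 12.** *Let $f$ be consistent. There are $g^-,g^+:S\to\mathbb Z$ and bounded Lipschitz functions $\ell_c:\mathbb R^2\to\mathbb R$, nonincreasing in the first argument and nondecreasing in the second, such that every move $(s,p)$, with $c=\mathrm{col}(s)$, satisfies*
$$\sum_{s'}p(s')\,\ell_c\big(t^-(s),\,g^-(s')-g^-(s)\big)>0>\sum_{s'}p(s')\,\ell_c\big(t^+(s),\,g^+(s')-g^+(s)\big).\tag{4}$$

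**Proof.** A *clash* for $g=(g^-,g^+)\in\mathbb Z^S\times\mathbb Z^S$ is a probability distribution on tuples $(s,p,s';u,q,u')$, where $(s,p)$ and $(u,q)$ are moves, with three properties.

- All states $s$ and $u$ in its support have one common color.
- Given $(s,p)$, the state $s'$ has distribution $p$. Given $(u,q)$, the state $u'$ has distribution $q$.
- Every tuple in its support satisfies
$$t^-(s)\ge t^+(u)\quad\text{and}\quad g^-(s')-g^-(s)\le g^+(u')-g^+(u).\tag{5}$$

For a fixed $g$ and a fixed color, the clashes form a polytope defined by rational constraints. So if $g$ has a clash, it has a rational one. The proof has two parts.

**If $g$ has no clash, the functions $\ell_c$ exist.** For colors that do not occur in $S$, take $\ell_c=0$. Fix a color $c$ that occurs.

A move $(s,p)$ of color $c$ determines two distributions on $\mathbb R^2$. They are the laws of $(t^-(s),g^-(s')-g^-(s))$ and of $(t^+(s),g^+(s')-g^+(s))$, with $s'$ drawn from $p$. Let $P^-$ and $P^+$ be the convex hulls of the distributions of the first and the second kind. All are supported on a finite set $\Omega$. Order $\Omega$ by
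$$(t,d)\sqsubseteq(t',d')\iff t\ge t'\text{ and }d\le d'.$$
Let $\Gamma\subseteq\mathbb R^\Omega$ be the cone generated by the vectors $\mathbf 1_{\omega'}-\mathbf 1_\omega$ with $\omega\sqsubseteq\omega'$.

Suppose that $P^-+\Gamma$ meets $P^+$. Then some $\pi^-\in P^-$ and $\pi^+\in P^+$ satisfy $\pi^-(Y)\le\pi^+(Y)$ for all upward closed sets $Y$. By Strassen's theorem [19], this implies that they have a coupling $(\omega,\omega')$ with $\omega\sqsubseteq\omega'$. Write $\pi^-$ and $\pi^+$ as mixtures over moves. Sample $(s,p,s')$ conditionally on $\omega$, and $(u,q,u')$ conditionally on $\omega'$. The result is a clash, contrary to assumption.

The polyhedra $P^-+\Gamma$ and $P^+$ are thus disjoint, and a linear functional separates them strictly. View it as a function $\ell$ on $\Omega$. All vectors in both polyhedra have total mass one. After subtracting a constant, we may assume that the functional is positive on $P^-+\Gamma$ and negative on $P^+$. It is then nonnegative on $\Gamma$, so $\ell$ is monotone for $\sqsubseteq$. For sufficiently large $\Lambda$, the function
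$$\ell_c(t,d)=\max\Big\{\min_\Omega\ell,\ \max_{(t_0,d_0)\in\Omega}\big[\ell(t_0,d_0)-\Lambda(t-t_0)_+-\Lambda(d_0-d)_+\big]\Big\}$$
agrees with $\ell$ on $\Omega$ and has all the required properties.

**Some $g$ has no clash.** Suppose otherwise, and fix a rational clash for every $g$. Define a random walk that starts at $g=0$. At $g$, draw a tuple from its clash and move to $g+v$, where
$$v=(\mathbf 1_{s'}-\mathbf 1_s,\ \mathbf 1_u-\mathbf 1_{u'}).$$
The second inequality of (5) says that $\langle g,v\rangle\le0$. By Theorem 11, there is an integer $R$ that bounds the absolute values of all coordinates of all reachable $g$.

Place $R+1$ numbered *lower tokens* and $R+1$ numbered *upper tokens* on every state of $S$. When the walk draws $(s,p,s';u,q,u')$, move the least-numbered lower token on $s$ to $s'$, and the least-numbered upper token on $u$ to $u'$. At all times, each state $s$ carries $R+1+g^-(s)\ge1$ lower tokens and $R+1-g^+(s)\ge1$ upper tokens. The required tokens are therefore always available.

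The token positions determine $g$. Together with a record of the last tuple and the last tokens moved, they form the state of a finite rational chain. Give each state the color of its clash, and let $M$ be a BSCC of this chain.

Regard each token as a copy of the box in which it moves. By the first two properties of clashes, the lower tokens form a decomposition of $M$ into boxes, and so do the upper tokens. If a transition moves a lower token in box $K$ and an upper token in box $L$, then (5) gives $F^-(K)-\beta\ge F^+(L)+\beta$. This contradicts Lemma 10. ◀

### 3.4 Construction of the Rules

**Proof of Lemma 7.** Up to renaming states, there are countably many boxes. To define $U^n$, apply Lemma 12 to the first $n$ boxes with $\beta=1/n$. For $\delta>0$, let
$$H_c(x,y)=y-(1+\delta^2)\,x+\delta\,\ell_c\Big(x,\frac{y-x}{\delta^2}\Big).\tag{6}$$
These functions are Lipschitz and nondecreasing in $y$. They satisfy $H_c(x+t,y+t)\le H_c(x,y)-\delta^2t$ for $t\ge0$.

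Let $\Lambda\ge1+\delta^2$ be a common Lipschitz constant, and set $U^n_c(x,y)=x+H_c(x,y)/\Lambda$. Then $U^n_c$ is nondecreasing in both arguments. Raising both arguments by $t$ raises it by at most $(1-\delta^2/\Lambda)t$. Hence $U^n$ is a rule, with $h_c=H_c/\Lambda$.

To choose $\delta$, put $x^\pm(s)=t^\pm(s)+\delta^2g^\pm(s)$. The functions $t^\pm$ are constant on each box. So for every move $(s,p)$ of color $c$,
$$\sum_{s'}p(s')\,H_c\big(x^\pm(s),x^\pm(s')\big)=\delta\sum_{s'}p(s')\,\ell_c\big(t^\pm(s),g^\pm(s')-g^\pm(s)\big)+O(\delta^2).$$
By (4), for small $\delta$ this is positive for $x^-$ and negative for $x^+$, for all of the finitely many moves. Fix such a $\delta$ that also makes $\delta^2$, $\delta^2\|g^\pm\|_\infty$, and all $\delta\|\ell_c\|_\infty$ at most $1/n$.

These inequalities are linear in $p$, so they hold for every chain $K$ inside one of the first $n$ boxes $B$. Proposition 2 gives
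$$F^-(B)-\tfrac2n\le V_n^K\le F^+(B)+\tfrac2n.\tag{7}$$

Let $K$ be a regular irreducible chain. If it is rational, it is itself a box. Otherwise, each of its distributions lies in the convex hull of finitely many arbitrarily close rational distributions with the same support. By continuity, $K$ then lies inside boxes $B$ with both $F^\pm(B)$ arbitrarily close to $F(K)$. In either case (7) yields $V_n^K\to F(K)$.

Finally, let $M$ be a chain with regular BSCCs. On a BSCC $K$ we have $V_n^M=V_n^K$. Let $P$ and $P'$ be the matrices of transition probabilities from transient states to transient and to recurrent states, respectively. By (2) and (6), the restrictions $v_n$ and $v_n'$ of $V_n^M$ to these two sets satisfy
$$\big((1+\delta^2)I-P\big)v_n=P'v_n'+e_n,\qquad\|e_n\|_\infty\le\tfrac1n.$$
The matrix $I-P$ is invertible and $\delta^2\le1/n$. Hence $v_n$ converges to $(I-P)^{-1}P'\lim v'_n$, which is the expected payoff. ◀

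## 4 Games with Real Probabilities

For parity and mean-payoff objectives, $F$ is continuous once the transitions are fixed, so every arena is regular. For other payoffs, the exceptions form a null set.

**Proposition 13.** *Let $f$ be positional. Fix the states, actions, colors, and supports of an arena. For Lebesgue-almost every choice of the positive probabilities, the arena is regular.*

**Proof.** The supports determine finitely many BSCCs, so it suffices to treat an irreducible chain with fixed transitions. Use all but one of the positive probabilities at each state as coordinates, and let $m$ be their number. If $m=0$, the chain is rational. Otherwise the parameter space is covered by the interiors of countably many closed cubes contained in it. Fix one of them.

Along a line parallel to an axis, only the distribution at one state changes. An intermediate distribution is realized by randomizing between two actions in an MDP. Since $f$ is positional for both players, its payoff lies between those of the two actions. Thus $F$ is monotone on each such line.

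Divide the cube into $N^m$ equal cells. On each cell, $F$ lies between its extreme values at the corners. If $F$ varies by more than $\theta>0$ on a cell, it therefore changes by more than $\theta/m$ along some edge of that cell. As $F$ is bounded and monotone on grid lines, the number of such edges on each grid line is bounded independently of $N$. These cells therefore have total volume $O(1/N)$.

It follows that the points where the oscillation of $F$ exceeds $\theta$ form a null set. Take the union over $\theta=1,\frac12,\frac13,\dots$. ◀

## 5 Learnable and Unlearnable Objectives

A payoff is *submixing* [10] if
$$f(u_0v_0u_1v_1\cdots)\le\max\{f(u_0u_1\cdots),\,f(v_0v_1\cdots)\}$$
for all nonempty finite words $u_i,v_i$. For such a payoff, Max has positional optimal strategies in every arena [10].

**Theorem 14.** *A payoff $f$ is Q-learnable in each of the following cases.*

1. *Both $f$ and $-f$ are submixing.*
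2. *$f$ is positional, and $F(M)$ depends only on the stationary frequencies of the colors in $M$.*

**Proof.** In both cases $f$ is positional, so it suffices to prove consistency.

Let $M$ be an irreducible rational chain and $X$ a nonempty set of its transitions. The colors emitted on transitions in $X$ form the output of another irreducible rational chain. Call its payoff $F_X$. For disjoint nonempty $X,Y$, we claim that
$$\min\{F_X,F_Y\}\le F_{X\cup Y}\le\max\{F_X,F_Y\}.\tag{8}$$
In the first case this is immediate. In the second, all frequencies are rational. We can choose words $u,v$ such that $u$, $v$, and $uv$ have the color frequencies of $X$, $Y$, and $X\cup Y$. Consider the MDP formed by two cycles, colored $u$ and $v$, that meet in one state. Alternating between them is a strategy, so positionality for both players gives (8).

Suppose that $M$ is a conflict. For a transition $e$, let $a(e)>b(e)$ be the payoffs of its two movers. The steps of a moving component form a run of that component. By (8), each of the sets $\{a=t\}$ and $\{b=t\}$ therefore has payoff $t$ if it is nonempty.

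List the values of $a$ and $b$ as $t_1>\dots>t_m$, and put $X_j=\{e:a(e)\ge t_j>b(e)\}$. We show by induction that $X_j$ is nonempty and $F_{X_j}\ge t_j$. This holds for $X_1=\{a=t_1\}$.

The set $\{b=t_{j+1}\}$ is contained in $X_j$, and it is empty or has payoff below $t_j$. By (8), removing it from $X_j$ leaves a nonempty set with payoff at least $t_j$. Adding the disjoint set $\{a=t_{j+1}\}$ produces $X_{j+1}$, with payoff at least $t_{j+1}$. This completes the induction. But $X_m$ is empty, a contradiction. ◀

The second case includes parity and mean-payoff objectives. It also goes beyond what rewards and discount factors on colors can express. Take the colors $+1$ and $-1$. Let $W_{\mathrm{div}}$ require that the partial sums tend to $+\infty$, and let $W_{\mathrm{unb}}$ require that they are unbounded above. Both conditions are positional [7].

**Proposition 15.** *Both $W_{\mathrm{div}}$ and $W_{\mathrm{unb}}$ are Q-learnable. No sequence of affine rules learns $W_{\mathrm{div}}$ on all rational arenas.*

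**Proof.** An irreducible chain wins $W_{\mathrm{div}}$ exactly when its mean color $m$ is positive, so Theorem 14 applies.

For $W_{\mathrm{unb}}$, choose $b$ such that $\xi=\mathrm{col}(s)-m+b(s')-b(s)$ has expectation zero from every state $s$. The chain wins exactly when $m>0$, or when $m=0$ and $\xi\ne0$ on some transition. The mean of an interleaving is a convex combination, with positive weights, of the means of its moving components. If these are all zero, the sum of their functions $b$ serves for the interleaving, and its increments $\xi$ are those of the movers. Both closure properties of Corollary 9 follow.

For an affine rule, equation (2) takes the form
$$Q(s,a)=\lambda_cz_c+(1-\lambda_c)\,\mathbb E[V(s')],\qquad\lambda_c\in(0,1].$$
It describes a game that stops with probability $\lambda_c$ on color $c$ and then pays $z_c$.

Suppose a sequence of such rules learns $W_{\mathrm{div}}$. As in the proof of (3), offer Max two actions of the same color. A choice between the two one-color loops forces $z_{+1}>z_{-1}$ for large $n$. Normalize these numbers to $1$ and $0$. Choices between a cycle and rational lotteries over the two loops then force $V_n\to1$ on winning cycles and $V_n\to0$ on losing cycles.

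At the first state of the cycle $(-1,+1,+1)$ we have $V_n/(1-V_n)\le2\lambda_{+1}/\lambda_{-1}$. At the first state of $(+1,-1,-1)$ we have $(1-V_n)/V_n\le2\lambda_{-1}/\lambda_{+1}$. Both left sides tend to infinity, while the product of the right sides is $4$. ◀

Frequencies do not determine $W_{\mathrm{unb}}$: fair coin tosses win, and strict alternation loses. The rules of Section 3.4 nevertheless tell the two apart.

Consistency does not follow from positionality. Our example adapts Kozachinskiy's conditions over ordered groups [15] to stochastic arenas.

**Theorem 16.** *There is a positional winning condition over four colors that is not Q-learnable.*

**Proof.** Let $C=\{\mathsf a,\mathsf b,\mathsf a^{-1},\mathsf b^{-1}\}$. Fix a total order on the free group over $\mathsf a,\mathsf b$ that is invariant under left and right multiplication; such orders exist (see [15]). Let $W$ contain the words whose partial products have arbitrarily long strictly increasing subsequences. This condition is Borel and prefix-independent. Call a closed walk *positive* if the product of its colors exceeds the identity.

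Recall that an end component of an MDP is a strongly connected set of states and actions that is closed under probabilistic successors. Almost every play eventually stays in a maximal one. A play that stays in an end component without positive closed walks loses, since an increasing subsequence cannot use the same state twice there.

*Player Max.* An end component with a positive closed walk has a positive simple cycle, because the label of a closed walk is a product of conjugates of labels of simple cycles. Max can choose the actions of this cycle and steer toward it from the other states of the component. Almost surely the play then contains arbitrarily many consecutive traversals of the cycle, and wins. Her problem reduces to reaching a maximal end component with a positive cycle, so a positional strategy is optimal.

*Player Min.* Let $E$ be a maximal end component. If it contains an end component without positive closed walks, Min can reach that component and stay there with a positional strategy.

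Suppose it contains none. Consider the deterministic game on $E$ in which Min picks actions and an opponent picks successors. The opponent wins if the partial products have an infinite increasing subsequence. Such games are positionally determined [15, Theorem 2]. A positional winning strategy of Min would induce a BSCC without positive closed walks. Hence the opponent wins from every state.

By König's lemma, for each $n$ the opponent can force an increasing subsequence of length $n$ within a bounded number of steps. From any time on, chance follows her strategy for that many steps with probability bounded away from zero. So almost every play that stays in $E$ belongs to $W$. Min's problem also reduces to reachability, and $W$ is positional.

*Inconsistency.* The words $\mathsf{ab}\mathsf a^{-1}\mathsf b^{-1}$ and $\mathsf{ba}\mathsf b^{-1}\mathsf a^{-1}$ are nontrivial and inverse to each other. Exactly one of the two deterministic cycles with these colors is winning. Start four copies of the winning cycle, one in each of its states. In each round, advance every copy once, in the order that spells the losing word. After the round, the copies again occupy the four states. This is a losing interleaving of winning chains, and Corollary 9 applies. ◀

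## 6 Conclusion

Among positional prefix-independent payoffs over finitely many colors, monotone contractive Q-learning learns exactly the consistent ones on rational games. For these payoffs, one sequence of rules also recovers the values, on all rational games and almost all real ones. Nonlinear rules are needed for some of them, and some positional objectives are beyond all rules of this kind.

Three questions remain open. The rules of Section 3.4 come from an existence argument, and we have no useful bound on their sample complexity. We do not know whether the null set of irregular arenas can always be covered. Finally, our impossibility results concern learning on the given state space, and do not address learners that enlarge it with a reward machine.
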